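\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}

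\title{Short Proofs of What Cosines Between\\ Label Representations Do and Do Not Determine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label representations of a classifier are commonly compared by their cosine similarity. Nielsen and Grivas proved that, in a softmax classifier, the cosine between two distinct label representations can be made $1$ or $-1$ without changing any probability. We give a four-line proof, in which both values are read off from one family of models. It rests on the same symmetry as the original, and we show that this is forced: unless the two labels are always equally likely, every model with the required properties has the logits of a member of the family. We also reprove the accompanying results on feasible label combinations and rankings. One identity replaces a three-stage rank argument, and a counter-example with three numbers replaces one with seven vectors.
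\end{abstract}

\section{Introduction}

Imagine that a language model represents ``tea'' and ``coffee'' by two different points. Their cosine similarity describes the angle between them as seen from the origin. The softmax probabilities, however, depend only on where the label points lie relative to one another, so we may put the origin wherever we like. Let us slide it along the line through ``tea'' and ``coffee''. While it is between the two points the cosine is $-1$, and once it has passed either of them the cosine is $1$.

That both values can always be reached is the main theorem of \citet[\S3.1]{ng2026}. Their proof, the only one we know of, combines a lemma on translation invariance with two geometric lemmas, one for each value. The effect of linear reparametrisations on cosines has been pointed out by \citet{carrington2019}, \citet{steck2024}, \citet{park2024} and \citet{cain2026}. Invertible linear maps alone do not give the theorem, because they never make independent vectors parallel. We keep the idea of Nielsen and Grivas of translating the label representations, but first take one label as a pivot, as is usual in work on identifiability \citep{roeder2021,nielsen2026}. The two geometric lemmas are then no longer needed.

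This paper contributes the following:
\begin{itemize}
\item A direct proof of the main theorem at full strength (Theorem~\ref{thm:main}), and a converse showing that no other logits could have been used (Proposition~\ref{prop:forced}).
\item A single identity which shows that cosines determine the label combinations of a sigmoid classifier (Lemma~\ref{lem:sign}), and that cosines of differences determine the rankings of a softmax classifier (Theorem~\ref{thm:rank}).
\item A three-label proof that plain cosines do not determine the rankings (Theorem~\ref{thm:counter}).
\end{itemize}
Lemma~\ref{lem:sign} and the three theorems are results of Nielsen and Grivas. Our proofs assume nothing from their paper or from the other works cited.

\section{The Softmax Model}

Fix a set $\mathcal X$ of inputs and a set $\mathcal Y=\{y_1,\dots,y_k\}$ of labels. A softmax classifier of dimension $d\ge1$ consists of an \emph{embedding} $\vf:\mathcal X\to\R^d$ and an \emph{unembedding} $\vg:\mathcal Y\to\R^d$. Its \emph{logits} are the numbers $\vf(\vx)\T\vg(y)$, and its probabilities are
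\begin{equation}\label{eq:softmax}
p(y\mid\vx)
=\frac{\exp\bigl(\vf(\vx)\T\vg(y)\bigr)}{\sum_{y'}\exp\bigl(\vf(\vx)\T\vg(y')\bigr)}
=\frac{1}{\sum_{y'}\exp\bigl(\vf(\vx)\T(\vg(y')-\vg(y))\bigr)}\,.
\end{equation}
Two classifiers are \emph{equivalent} if their probabilities agree for every input and label. For non-zero vectors, $\cos(\mathbf u,\mathbf v)=\mathbf u\T\mathbf v/(\|\mathbf u\|\,\|\mathbf v\|)$.

\section{Cosine Similarity vs Probabilities}

\subsection{One Family of Equivalent Models Reaches Both Extremes}

\begin{theorem}\label{thm:main}
Let $(\vf,\vg)$ be a softmax classifier with $\vg(y_i)\ne\vg(y_j)$. Then there is an equivalent classifier in which the unembeddings of $y_i$ and $y_j$ have cosine $-1$, and another in which they have cosine $1$.
\end{theorem}

\begin{proof}
Put $\vd=\vg(y_j)-\vg(y_i)\neq\mathbf 0$ and, for $t\in\R$,
\begin{equation}\label{eq:family}
\vg_t(y)=\vg(y)-\vg(y_i)+t\vd .
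\end{equation}
Differences of unembeddings are unchanged, so $(\vf,\vg_t)$ is equivalent to $(\vf,\vg)$ by \eqref{eq:softmax}. It represents $y_i$ and $y_j$ by $t\vd$ and $(t+1)\vd$, which point in opposite directions for $t=-\frac12$ and in the same direction for $t=1$.
\end{proof}

The proof keeps both the embedding and the dimension. It covers $d=1$, and it does not require the original cosine to be defined.

\subsection{Every Other Construction Gives the Same Logits}

The two models built by Nielsen and Grivas are the members $t=\pm\frac12$ of \eqref{eq:family}. One might look for a different construction, which changes the embedding or adds dimensions. Such freedom produces no new logits.

\begin{proposition}\label{prop:forced}
Suppose that $p(y_i\mid\vx)\ne p(y_j\mid\vx)$ for some input $\vx$. Let $(\vf',\vg')$ be a classifier of any dimension that is equivalent to $(\vf,\vg)$ and has $\cos(\vg'(y_i),\vg'(y_j))=\pm1$. Then there is a $t\in\R$ such that $\vf'(\vx)\T\vg'(y)=\vf(\vx)\T\vg_t(y)$ for all $\vx$ and $y$.
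\end{proposition}

The proof is in Appendix~\ref{app:forced}. No other result depends on it.

\section{The Sigmoid Model}

A sigmoid classifier has logits of the same form, but decides on each label separately. Write $\vw_i=\vg(y_i)$, and let $\mW\in\R^{k\times d}$ have rows $\vw_i\T$. At an embedding $\vz=\vf(\vx)$, label $i$ is present with probability $1/(1+e^{-\vw_i\T\vz})$. This exceeds $\frac12$ exactly when $\vw_i\T\vz>0$. Away from ties, the predicted label combination is therefore the vector $\sign(\mW\vz)$ of entrywise signs.

\section{Cosine Similarity vs Feasible Predictions}

\subsection{Cosines Determine the Feasible Label Combinations}

\begin{definition}[Sign Pattern and Cosine Matrix]
Let $\mM\in\R^{n\times d}$ have rows $\vm_1\T,\dots,\vm_n\T$. Its \emph{sign pattern} is
\[
\cS(\mM)=\{\sign(\mM\vz):\vz\in\R^d\}\cap\{-1,1\}^n .
\]
If no row is zero, its \emph{cosine matrix} $\mC(\mM)\in\R^{n\times n}$ has entries $\cos(\vm_i,\vm_j)$.
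\end{definition}

Thus $\cS(\mW)$ lists the label combinations that a sigmoid classifier predicts as $\vz$ ranges over $\R^d$. \textbf{How is this list recovered from the cosines?} We use the cosine matrix itself as an unembedding matrix.

\begin{lemma}\label{lem:sign}
Every matrix $\mM$ with non-zero rows satisfies $\cS(\mM)=\cS(\mC(\mM))$. In particular, $\mC(\mW)$ determines $\cS(\mW)$.
\end{lemma}

The proof, in Appendix~\ref{app:sign}, discards the part of $\vz$ that is orthogonal to every row. This step is borrowed from the standard proof of the representer theorem \citep{scholkopf2001}.

\subsection{Cosines of Differences Determine the Feasible Rankings}

By \eqref{eq:softmax}, a softmax classifier ranks label $i$ above label $j$, written $i\succ j$, exactly when $(\vw_i-\vw_j)\T\vz>0$.

\begin{definition}[Ranking Pattern]
Let $\mB\mW$ denote the matrix with rows $(\vw_i-\vw_j)\T$, for $i<j$ in lexicographic order. The \emph{ranking pattern} of $\mW$ is $\cR(\mW)=\cS(\mB\mW)$. We identify each of its elements with the strict ranking whose pairwise comparisons it records.
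\end{definition}

\begin{theorem}\label{thm:counter}
Neither $\mC(\mW)$ nor $\cS(\mW)$ determines $\cR(\mW)$.
\end{theorem}

\begin{theorem}\label{thm:rank}
Whenever $\mC(\mB\mW)$ is defined, that is, whenever the rows of $\mW$ are distinct, it determines the ranking pattern: $\cR(\mW)=\cS(\mC(\mB\mW))$.
\end{theorem}

Theorem~\ref{thm:counter} is proved in Appendix~\ref{app:counter} and Theorem~\ref{thm:rank} in Appendix~\ref{app:sign}.

\section{Discussion and Remaining Questions}

\paragraph{What is Simpler for Probabilities.}
In the original proof, each of the values $\pm1$ has its own criterion for the cosine, its own translation vector and its own verification. In \eqref{eq:family} the two unembeddings are multiples of one vector by construction, so only two signs remain to be inspected. The original was already elementary, and the gain is a shorter argument, not a new mechanism. By Proposition~\ref{prop:forced}, there is no other mechanism at the level of logits.

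\paragraph{What is Simpler for Feasible Predictions.}
Here the saving is larger. The original proof of Lemma~\ref{lem:sign}, and hence of Theorem~\ref{thm:rank}, compares two kernels, applies rank--nullity twice, uses the equality of row and column rank, and then treats column scaling and row scaling separately. Identity \eqref{eq:identity} replaces all of these steps. It also avoids the other familiar route, which constructs an isometry between two configurations with the same Gram matrix.

\paragraph{Many Pairs at Once.}
Theorem~\ref{thm:main} controls one entry of $\mC(\mW)$. Which whole matrices occur among the models equivalent to a given one, in a fixed dimension $d<k$? We do not address this question.

\paragraph{Conclusion.}
The results come from two observations. Softmax probabilities ignore the position of the origin, so a cosine between unembeddings \textbf{can} be moved to either extreme. Logits ignore the part of an embedding orthogonal to the unembeddings, so the appropriate cosine matrix \textbf{does} record the feasible predictions.

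\appendix

\section{Proof that the Logits are Forced}\label{app:forced}

\begin{proof}[Proof of Proposition~\ref{prop:forced}]
The vector $\vd'=\vg'(y_j)-\vg'(y_i)$ is non-zero, since otherwise the two labels would always be equally likely. As their cosine is $\pm1$, the vectors $\vg'(y_i)$ and $\vg'(y_j)$ lie on one line through the origin. This line is spanned by $\vd'$, so $\vg'(y_i)=t\vd'$ for some $t\in\R$.

Computing $\log\bigl(p(y\mid\vx)/p(y_i\mid\vx)\bigr)$ in both models gives
\[
\vf'(\vx)\T\bigl(\vg'(y)-\vg'(y_i)\bigr)=\vf(\vx)\T\bigl(\vg(y)-\vg(y_i)\bigr)
\qquad\text{for all }\vx,y .
\]
The case $y=y_j$, multiplied by $t$, reads $\vf'(\vx)\T\vg'(y_i)=\vf(\vx)\T(t\vd)$. Adding this to the displayed equation gives $\vf'(\vx)\T\vg'(y)=\vf(\vx)\T\vg_t(y)$.
\end{proof}

\section{Proofs that Cosine Matrices Determine the Patterns}\label{app:sign}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
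Projecting $\vz$ orthogonally onto the span of the rows does not change $\mM\vz$. In the definition of $\cS(\mM)$ it is therefore enough to take $\vz=\sum_j a_j\vm_j/\|\vm_j\|$, with $\va$ ranging over $\R^n$. For such $\vz$,
\begin{equation}\label{eq:identity}
(\mM\vz)_i=\|\vm_i\|\sum_j\cos(\vm_i,\vm_j)\,a_j=\|\vm_i\|\,\bigl(\mC(\mM)\va\bigr)_i ,
\end{equation}
so $\mM\vz$ and $\mC(\mM)\va$ have the same signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Take $\mM=\mB\mW$ in Lemma~\ref{lem:sign}.
\end{proof}

\section{Two Small Counter-Examples}\label{app:counter}

\subsection{Three Labels are Enough}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Take $d=1$, $\mW=(1,2,3)\T$ and $\mW'=(2,1,3)\T$. For both matrices every cosine is $1$ and the sign pattern is $\{\pm(1,1,1)\}$. A ranking depends only on the sign of the scalar $z$, so
\[
\cR(\mW)=\{3\succ2\succ1,\ \ 1\succ2\succ3\},\qquad
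\cR(\mW')=\{3\succ1\succ2,\ \ 2\succ1\succ3\}.\qedhere
\]
\end{proof}

As in the seven-label example of Nielsen and Grivas, even the possible top labels differ. Under $\mW$, label $2$ lies between the others and never wins, which is the convex hull effect described by \citet{demeter2020}.

\subsection{A Constant Column does not Help}

Nielsen and Grivas also show that $\cS(\mW)$ fails to determine $\cR(\mW)$ among matrices whose first column is all ones. This is a known fact about point configurations \citep[see][]{padrol2021}, and they verify it by listing the patterns of a five-point example from \citet[\S1.10]{bjorner1999}. The listing can be avoided by the classical device of destroying a pair of parallel lines with a projective map. Let
\[
\mW=\begin{pmatrix}1&1&0\\1&2&0\\1&1&2\\1&2&2\end{pmatrix},
\qquad
\mW'=\begin{pmatrix}1&1&0\\1&1/2&0\\1&1&2\\1&1/2&1\end{pmatrix}.
\]
We obtain $\mW'$ from $\mW$ by halving rows $2$ and $4$ and then swapping the first two columns. Neither operation changes the cosine matrix or the sign pattern. In $\mW$ we have $\vw_1-\vw_2=\vw_3-\vw_4$, so $1\succ2$ forces $3\succ4$. But $\mW'(0,2,-2)\T=(2,1,-2,-1)\T$, which gives the ranking $1\succ2\succ4\succ3$. Hence $\cR(\mW)\ne\cR(\mW')$.

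\end{document}
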